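\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{example}{section}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Pb{\mathbb P}
\def\E{\mathbb E}
\def\FF{\mathcal F}
\def\LL{\mathcal L}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\sA{\mathsf A}
\def\sB{\mathsf B}

\begin{document}
\title{Finite-Range Flocking Under Hysteresis and Random Interactions: the Tower of Twos Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $k$ birds, each of which averages its velocity with those of the birds within unit distance, with a hysteresis rule that keeps a link from breaking at small relative speed. Chazelle showed that the time of the last merger of two flocks can be a tower of twos of height about $\log k$. We multiply each one-way interaction by an independent random factor. If the factors have a bounded density, however concentrated, and the data are polynomially bounded and separated, then with high probability the network is final after $\exp(O(k^2\log^2k))$ steps, and after $k^{O(\log k)}$ steps if the averaging coefficients are constant in time. For independent link failures, with lazy averaging and rational data, the flocks are final after doubly exponential time with high probability. On an explicit family of systems, every non-constant law of the factors lowers the time from a tower to $k^{O(\log k)}$. In contrast, under hierarchical leadership and without hysteresis, link failures allow, with positive probability, an iterated exponential of height linear in $k$.
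\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_k$ and $v_1,\dots,v_k$ be the positions and velocities of $k$ birds in $\R^d$. Taking the time step as unit, we study dynamics of the form
\begin{equation}\label{eq:model}
\begin{cases}
x_i[t+1]=x_i[t]+v_i[t],\\
v_i[t+1]=v_i[t]+\sum_{j}a_{ij}[t+1]\,(v_j[t]-v_i[t]).
\end{cases}
\end{equation}
In the model of Cucker and Smale \cite{CS} the weights $a_{ij}$ decay as a power of the distance. In the older model of Vicsek et al.\ \cite{V} (see also \cite{JLM}) they vanish beyond a fixed range.

Shen \cite{Shen} introduced hierarchical leadership, where a bird reacts only to its superiors. Dalmao and Mordecki \cite{DM} made the weights of Shen's model random, allowing links to fail and strengths to fluctuate. They proved that flocking survives if the conditional means of the weights decay slowly enough. Their stated aim was to weaken the Cucker-Smale interactions, which are stronger than Vicsek's, without losing flocking. We take their random interactions all the way to finite range.

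With finite range the birds may end up in several flocks, and the natural question is how long it takes for these flocks to form. Chazelle \cite{Ch1,Ch2} answered it for the deterministic model, with a hysteresis rule in the spirit of \cite{JE}. Write $2\uparrow\uparrow L$ for a tower of $L$ twos. For rational data the network stops changing within $2\uparrow\uparrow O(\log k)$ steps, and a tower of logarithmic height is attained with only $O(\log k)$ bits per bird. The mechanism is the following. Two flocks that meet at time $t$ can cancel each other's velocity up to a residue of order $e^{-ct}$. The next meeting then takes a time of order $e^{ct}$, and this can be repeated along a binary tree of mergers.

We show that random interactions destroy this mechanism, however weak the randomness. If the strengths have a bounded density, and the data are polynomially bounded and separated, the time is singly exponential with high probability. It is quasi-polynomial when the averaging coefficients are constant (Theorem \ref{th:main}). With link failures, lazy averaging and rational data it is at most doubly exponential (Theorem \ref{th:fail}). There are systems that need a tower of steps when the links are reliable, and $k^{O(\log k)}$ steps for any fixed failure probability in $(0,1)$ (Theorem \ref{th:tower}). These results concern birds with mutual visibility and hysteresis. For hierarchical flocks with the link failures of \cite{DM}, finite range and no hysteresis, the conclusion is false: an iterated exponential of height linear in $k$ occurs with positive probability (Theorem \ref{th:hl}).

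The upper bounds rest on two observations. First, the mean velocity of a flock is a martingale whose variance is produced at the rate at which the flock dissipates energy. Two flocks are therefore unlikely to relax to almost the same velocity, however their links change. Second, a merged flock starts close to a given velocity only if both of its parts were close to it. This gains a factor two at each merger, which pays for the loss in the relaxation that follows.

Other work on random links, such as \cite{CDMS,DHJK}, proves flocking for long-range weights. For finite range, the upper bound of \cite{Ch1} tolerates a limited amount of noise, but remains a tower. Chazelle and Karntikoon \cite{CK} obtain a polynomial bound when the number of flocks is bounded. Their rule forbids new links at small relative speed, so it excludes the slow mergers that we have to control. We know of no earlier bound of fixed height for a model that allows the tower mechanism. Our point of view is that of smoothed analysis \cite{ST}, with the interactions perturbed in place of the input.

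Section 2 describes the model, Section 3 states the results and Section 4 gives examples. The proofs are in Section 5, and Section 6 concludes.

\section{Preliminaries}

\subsection{Flocks with finite range and random interactions}

\begin{definition}[Network with hysteresis, \cite{Ch1}]\label{def:net}
Fix $\eps>0$. The network $G_t$ is the undirected graph in which $i\neq j$ are linked if $\|x_i[t]-x_j[t]\|\le1$, or if they are linked in $G_{t-1}$ and their distance changed by less than $\eps$ between $t-1$ and $t$. The \emph{flocks} at time $t$ are the vertex sets of the connected components of $G_t$.
\end{definition}

We write $j\sim i$ for a link of $G_t$, and $\deg_i$ for the degree of $i$. A link can be lost between $t$ and $t+1$ only if its relative speed $\|v_i[t]-v_j[t]\|$ is at least $\eps$. The weights in \eqref{eq:model} are
\begin{equation}\label{eq:weights}
a_{ij}[t+1]=\frac{X_{t,ij}}{m_i[t]}\quad\text{if }j\sim i,\qquad a_{ij}[t+1]=0\quad\text{otherwise}.
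\end{equation}
The $X_{t,ij}$ are independent copies of a random variable $X\in[0,1]$. In particular $X_{t,ij}$ and $X_{t,ji}$ are independent. The case $X\equiv1$ is the deterministic model. We write $\FF_t$ for the $\sigma$-field generated by the $X_{s,ij}$ with $s<t$, and $\E_t,\Pb_t$ for conditioning on it.

The \emph{inertia} $m_i[t]$ is a prescribed function of $i$ and of the component of $G_t$, as a graph, that contains $i$. We call the inertias \emph{flockwise} if they depend only on $i$ and on the vertex set of this component, and \emph{constant} if they depend only on $i$.

\begin{definition}
The \emph{settling time} $T$ is the first time from which the partition into flocks never changes. The \emph{network time} $T^*\ge T$ is the first time from which $G_t$ never changes.
\end{definition}

\subsection{Size of the data}

We say that the system has \emph{size} $n$, where $n\ge\max(k,d,2)$ is an integer, if
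\begin{equation}\label{eq:size}
\|x_i[0]\|\le n,\quad \|v_i[0]\|\le n,\quad \eps\ge \frac1n,\quad \max\Big(1,\deg_i+\frac1n\Big)\le m_i\le n.
\end{equation}
Each new velocity is then a convex combination of old ones. For sets $A,B$ of birds put
\[
\rho_t(A,B)=\max_{i,j\in A\cup B}\|v_i[t]-v_j[t]\|.
\]
This does not increase as long as $A$ and $B$ are flocks. Two isolated birds with almost equal initial velocities may meet arbitrarily late, whatever the weights. We exclude this by the separation condition
\begin{equation}\label{eq:sep}
\rho_0(A,B)\ge 1/n\quad\text{for all distinct flocks $A,B$ at time }0.
\end{equation}
The system is \emph{slow} if $\|v_i[0]-v_j[0]\|<\eps$ for all $i,j$. A slow system never loses a link.

We use one of two hypotheses on the randomness.
\begin{itemize}
\item[(D)] $X$ has a bounded density.
\item[(L)] $X$ is not constant, and the averaging is lazy: $m_i\ge2\deg_i+1/n$.
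\end{itemize}
Put $p=\E X$ and $\kappa=\operatorname{Var}X$. Except in Theorem \ref{th:hl} and its proof, $c$ and $C$ are positive constants that depend only on the law of $X$ and may change at each occurrence.

\subsection{Basic results}

Fix a direction, and let $w_i$ be the component of $v_i[t]$ along it. For a union $A$ of flocks at time $t$, define $m_A=\sum_{i\in A}m_i$ and
\[
\mu_A=\frac1{m_A}\sum_{i\in A}m_iw_i,\qquad
D_A=\sum_{i\in A}m_i(w_i-\mu_A)^2,\qquad
H_A=\sum_{i\in A}\sum_{j\sim i}(w_j-w_i)^2 .
\]
The symbol $\Delta$ denotes the increment from $t$ to $t+1$, computed with the set $A$ and the inertias of time $t$.

\begin{lemma}\label{lem:basic}
Assume {\rm(D)} or {\rm(L)}. Then:
\begin{itemize}
\item[\rm(a)] $H_A\le4D_A$, and $D_A\le n^3H_A$ if $A$ is a single flock;
\item[\rm(b)] $\E_t\Delta\mu_A=0$, $\ \E_t(\Delta\mu_A)^2=\kappa H_A/m_A^2$ and $\ \E_t(\Delta\mu_A)^4\le3H_A^2/m_A^4$;
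\item[\rm(c)] $-H_A\le\E_t\Delta D_A\le-cH_A$ and $\ \E_t(\Delta D_A)^2\le CD_AH_A$.
\end{itemize}
If $X\equiv1$ and the averaging is lazy, then {\rm(a)} holds and $\Delta D_A\le-H_A/2$.
\end{lemma}

\begin{proof}
We have $H_A\le4\sum_i\deg_i(w_i-\mu_A)^2\le 4D_A$. In a flock, the Cauchy-Schwarz inequality along a path gives $(w_i-w_j)^2\le kH_A$ for all $i,j$, and $m_A\le n^2$. This proves (a).

Below, sums run over ordered linked pairs in $A$. Since $\sum(w_j-w_i)=0$,
\[
m_A\Delta\mu_A=\sum(X_{t,ij}-p)(w_j-w_i).
\]
The terms are conditionally independent and centred, which gives (b). Next,
\[
\Delta D_A=2\sum X_{t,ij}(w_i-\mu_A)(w_j-w_i)+Q,\qquad Q=\sum_{i\in A} m_i(\Delta w_i)^2-m_A(\Delta\mu_A)^2 .
\]
The first term has mean $-pH_A$, and variance at most $4D_AH_A$ because $m_i\ge1$. By the Cauchy-Schwarz inequality,
\[
0\le Q\le\sum\frac{\deg_i}{m_i}X_{t,ij}^2(w_j-w_i)^2\le H_A .
\]
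Under (D) we have $\E_tQ\le\E(X^2)H_A$ with $\E X^2<p$. In the lazy case $\E_tQ\le pH_A/2$. Together with $H_A^2\le4D_AH_A$, this proves (c) and the last assertion.
\end{proof}

\section{Main Results}

The first theorem bounds the tail of the settling time. The initial data are deterministic, and need not be rational.

\begin{theorem}\label{th:main}
Consider a system \eqref{eq:model}, \eqref{eq:weights} of size $n$ that satisfies \eqref{eq:sep}. Assume either that {\rm(D)} holds, or that {\rm(L)} holds and the system is slow. Then, for all $t\ge1$,
\begin{equation}\label{eq:general}
\Pb(T>t)\le n^{Ck^2}\,t^{-c/\log n}.
\end{equation}
If in addition\\
1) the inertias are constant, or\\
2) the inertias are flockwise and the system is slow,\\
then
\begin{equation}\label{eq:quasi}
\Pb(T>t)\le n^{C}\,t^{-c/\log n}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:1}
Under the hypotheses of Theorem \ref{th:main}, with probability at least $1-1/n$ we have $T\le\exp(Ck^2\log^2n)$, and $T\le n^{C\log n}$ in cases 1) and 2). Almost surely, in each final flock the velocities converge to a common limit and the relative positions converge.
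\end{corollary}

\begin{corollary}\label{cor:2}
Under {\rm(D)}, Theorem \ref{th:main} and Corollary \ref{cor:1} hold with the network time $T^*$ in place of $T$.
\end{corollary}

For link failures at arbitrary speeds we obtain a weaker bound, still of fixed height. It does not need \eqref{eq:sep}.

\begin{theorem}\label{th:fail}
Consider a system \eqref{eq:model}, \eqref{eq:weights} of size $n$, where $X$ is Bernoulli with parameter $p\in(0,1)$. Assume that the inertias are integers with $m_i\ge2\deg_i+1$, and that the coordinates of the initial velocities are rationals with denominators at most $n$. Then for $0<\eta<1$, with probability at least $1-\eta$,
\[
T\le\exp\big((n^k/\eta)^C\big).
\]
If the inertias are constant, $n^k$ can be replaced by $n$.
\end{theorem}

The next result shows that the improvement is due to randomness alone. Its deterministic half is a version of Chazelle's lower bound \cite{Ch1,Ch2} that fits case 2) of Theorem \ref{th:main}.

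\begin{theorem}\label{th:tower}
For $k=2^L$, $L\ge2$, there is a slow system on the line, of size $O(k^9)$, with lazy flockwise inertias and satisfying \eqref{eq:sep}, such that $T\ge2\uparrow\uparrow L$ when $X\equiv1$. For the same system and any non-constant $X$, we have $T\le k^{C\log k}$ with probability at least $1-1/k$.
\end{theorem}

Finally we turn to hierarchical leadership \cite{Shen,DM}. Each bird $i>1$ has a non-empty set of leaders $\LL(i)\subset\{1,\dots,i-1\}$, and
\begin{equation}\label{eq:hl}
a_{ij}[t+1]=hX_{t,ij}\quad\text{if }j\in\LL(i)\text{ and }\|x_i[t]-x_j[t]\|\le1,
\end{equation}
all other weights being zero. There is no hysteresis. The flocks are now the components of the undirected graph formed by the pairs in \eqref{eq:hl}. Write $\exp^{(L)}$ for the $L$-th iterate of the exponential.

\begin{theorem}\label{th:hl}
Let $L\ge2$, $k=11L$ and $0<h\le1/(k-1)$, and let $X$ be Bernoulli with parameter $p\in(0,1)$. There are leader sets, initial positions on the line and a constant $c=c(L,h,p)>0$ with the following property. For every large integer $M$ there are distinct initial velocities in $M^{-2}\mathbb Z\cap[0,1]$ for which, with probability at least $c$, two flocks of \eqref{eq:model}, \eqref{eq:hl} merge after time $\exp^{(L-1)}(cM)$.
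\end{theorem}

\section{Examples}

\begin{example}[Random strengths]
Let $X$ be uniform on $[1-\delta,1]$, with $\delta>0$ fixed and as small as we like. Let $n$ be polynomial in $k$, and assume \eqref{eq:sep}. Vicsek's equal-neighbour rule is $m_i=\deg_i+1$. For this rule the network is final after $\exp(O(k^2\log^2k))$ steps with high probability. For the Cucker-Smale normalization $m_i=1/h$, with $h\le1/k$, it is final after $k^{O(\log k)}$ steps. In both cases flocks may split as well as merge.
\end{example}

\begin{example}[Random failures]
Suppose that at each step each bird overlooks each neighbour with a fixed probability in $(0,1)$, and let $m_i=2\deg_i+1$. Let $n$ be polynomial in $k$. For slow systems satisfying \eqref{eq:sep}, Theorem \ref{th:main} gives $T\le\exp(O(k^2\log^2k))$ with high probability. At arbitrary speeds, with the rational data of Theorem \ref{th:fail}, we get $T\le\exp(k^{O(k)})$.
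\end{example}

\begin{example}[Links that never break]
If $\eps>2n$, every system of size $n$ is slow: birds that have met remain linked. With lazy flockwise inertias and \eqref{eq:sep}, the quasi-polynomial bound \eqref{eq:quasi} then holds for every non-constant $X$.
\end{example}

\section{Proofs}

In Lemmas \ref{lem:step}--\ref{lem:cost} the system has size $n$ and satisfies (D) or (L). We first show that two flocks are unlikely to acquire almost the same velocity, in one step or over any period of time.

\begin{lemma}\label{lem:step}
Under {\rm(D)}, if $l\sim i$, $v_l[t]\ne v_i[t]$ and $j\ne i$, then for all $s>0$,
\begin{equation}\label{eq:small}
\Pb_t\big(\|v_i[t+1]-v_j[t+1]\|\le s\big)\le\frac{Cns}{\|v_l[t]-v_i[t]\|}.
\end{equation}
Under {\rm(D)} or {\rm(L)}, if $A,B$ are flocks at time $t$ and $\rho_t=\rho_t(A,B)>0$, then
\begin{equation}\label{eq:onestep}
\E_t(\rho_t/\rho_{t+1})^{1/2}\le n^C.
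\end{equation}
\end{lemma}

\begin{proof}
Condition on all the factors of time $t$ except $X_{t,il}$. The event in \eqref{eq:small} confines $X_{t,il}$ to an interval of length at most $2sm_i/\|v_l[t]-v_i[t]\|$. This proves \eqref{eq:small}.

Under (L), each velocity in $A\cup B$ moves by at most $\rho_t\deg_i/m_i\le\frac12(1-n^{-2})\rho_t$, so $\rho_{t+1}\ge\rho_t/n^2$. Under (D), if all links in $A\cup B$ have relative speed at most $\rho_t/4$, then $\rho_{t+1}\ge\rho_t/2$. Otherwise \eqref{eq:small} gives $\Pb_t(\rho_{t+1}\le\theta\rho_t)\le Cn\theta$ for all $\theta>0$. In each case \eqref{eq:onestep} follows.
\end{proof}

The next lemma is the heart of the argument. It is a small-ball estimate for a martingale whose increments are controlled by the network; compare \cite{AZ}. A supermartingale of the type of $U$ below was used in \cite{FH} to bound from above the deviation of a randomized average. Here we need a bound from below.

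\begin{lemma}\label{lem:key}
There is $\gamma=c/\log n\le1/2$ with the following property. Let $\sigma\le\tau$ be bounded stopping times. Let $A\ne B$ be flocks at time $\sigma$ that remain flocks, with the same inertias, for $\sigma\le t<\tau$. Their links may change. If $\rho_t=\rho_t(A,B)$ and $\rho_\sigma>0$, then
\[
\E_\sigma(\rho_\sigma/\rho_\tau)^{\gamma}\le3/2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that there is $\theta=n^{-C}<1$ such that
\begin{equation}\label{eq:step1}
\Pb_\sigma(\rho_\tau>\theta\rho_\sigma)\ge c .
\end{equation}
Take components along a direction that realizes the diameter $\rho_\sigma$, and put
\[
Y=\mu_A-\mu_B,\qquad S=\frac{D_A}{m_A^2}+\frac{D_B}{m_B^2},\qquad H=\frac{H_A}{m_A^2}+\frac{H_B}{m_B^2}\le4S .
\]
The two flocks use independent factors. By Lemma \ref{lem:basic}, for $\sigma\le t<\tau$,
\begin{gather*}
\E_t\Delta Y=0,\qquad\E_t(\Delta Y)^2=\kappa H,\qquad\E_t(\Delta Y)^4\le CH^2,\\
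-H\le\E_t\Delta S\le-c_0H,\qquad\E_t(\Delta S)^2\le CSH,
\end{gather*}
where $0<c_0\le1$ depends only on the law of $X$. Define
\[
Z=Y^2+\kappa S,\qquad U=Y^2+(2/c_0)S,
\]
so that $Z\le U\le CZ$. Then $Z$ is a submartingale up to time $\tau$, while
\[
\E_t\Delta U\le-H,\qquad\E_t(\Delta U)^2\le C_0UH,
\]
with a constant $C_0\ge1$. For $0<\delta\le1$ and $y\ge-1$ we have
\[
(1+y)^{1+\delta}\le(1+y)(1+\delta y)=1+(1+\delta)y+\delta y^2 .
\]
Taking $\delta=1/C_0$ and $y=\Delta U/U$, we see that $U^{1+\delta}$ is a supermartingale up to time $\tau$. (If $U$ vanishes, it remains zero.) Hence
\[
\E_\sigma Z_\tau\ge Z_\sigma,\qquad\E_\sigma Z_\tau^{1+\delta}\le CZ_\sigma^{1+\delta}.
\]
By H\"older's inequality,
\[
\tfrac12Z_\sigma\le\E_\sigma\big[Z_\tau;\,Z_\tau>\tfrac12Z_\sigma\big]\le CZ_\sigma\,\Pb_\sigma\big(Z_\tau>\tfrac12Z_\sigma\big)^{\delta/(1+\delta)} .
\]
Now $\rho_\sigma\le|Y_\sigma|+2n^2\sqrt{S_\sigma}$, so $Z_\sigma\ge n^{-C}\rho_\sigma^2$. Also $Z_\tau\le3\rho_\tau^2$. This proves \eqref{eq:step1}.

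\emph{Step 2.} Let $\zeta$ be the first $t\in(\sigma,\tau]$ with $\rho_t\le\theta\rho_\sigma$, and $\zeta=\infty$ if there is none. Since $\rho_t$ does not increase, $\Pb_\sigma(\zeta<\infty)\le1-c$.

We bound the overshoot at $\zeta$. Call $t\in[\sigma,\tau)$ \emph{active} if some link in $A\cup B$ has relative speed at least $\theta\rho_\sigma/4$. Summing Lemma \ref{lem:basic}(c) over time and over the $d$ coordinates gives
\[
\E_\sigma\sum_{\sigma\le t<\tau}\ \sum_{\text{coordinates}}(H_A+H_B)\le Cn^2\rho_\sigma^2 .
\]
So the expected number of active times is at most $n^C$. If $\zeta-1$ is not active, then $\rho_\zeta\ge\rho_{\zeta-1}/2$. Therefore, by \eqref{eq:onestep},
\[
\E_\sigma\big[(\rho_\sigma/\rho_\zeta)^{1/2};\,\zeta<\infty\big]
\le\theta^{-1/2}\Big(\sqrt2+\E_\sigma\sum_{t\text{ active}}(\rho_t/\rho_{t+1})^{1/2}\Big)\le n^{C}.
\]
If $\gamma$ is a small enough multiple of $1/\log n$, H\"older's inequality yields
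\[
\E_\sigma\big[(\rho_\sigma/\rho_\zeta)^{\gamma};\,\zeta<\infty\big]\le n^{2C\gamma}(1-c)^{1-2\gamma}\le1-c/2 .
\]
Start again from $\zeta$ and repeat. The last stage, in which the threshold is not reached, costs a factor at most $\theta^{-\gamma}$. Thus
\[
\E_\sigma(\rho_\sigma/\rho_\tau)^\gamma\le\theta^{-\gamma}\sum_{j\ge0}(1-c/2)^j\le C .
\]
By Jensen's inequality, dividing $\gamma$ by a constant replaces $C$ by $3/2$.
\end{proof}

Let $u_t$ be the largest relative speed of a link of $G_t$, with $u_t=0$ if there is no link. Let $N$ be the number of times $t$ with $u_t\ge\eps$. Links are lost in at most $N$ steps. The next lemma is a random analogue of the energy bounds of \cite{Ch3}. Its proof uses weighted sums of the ordered values, as in \cite{HT}.

\begin{lemma}\label{lem:N}
We have $\E N\le n^{Ck}$. If the inertias are constant, $\E N\le n^C$. If the system is slow, $N=0$.
\end{lemma}

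\begin{proof}
The last claim follows from convexity. For constant inertias, Lemma \ref{lem:basic}(c) applied to the set of all birds gives $\E\sum_tu_t^2\le n^C$, and $\eps\ge1/n$.

In general, fix a coordinate and order its values as $w_{(1)}\ge\dots\ge w_{(k)}$. Put
\[
\Phi(w)=\sum_{s=1}^k\beta^sw_{(s)},\qquad\beta=\frac p{3n^2}.
\]
This is a maximum of linear forms, hence sublinear. Let $I_l$ be the set of birds with the $l$ largest values, and let $P$ be the stochastic matrix of the step from $t$ to $t+1$. Then
\[
\Phi(Pw)\le w_{(k)}\Phi(\one)+\sum_{l<k}(w_{(l)}-w_{(l+1)})\,\Phi(P\one_{I_l}),
\]
with equality if $P$ is replaced by the identity.

If no link leaves $I_l$, then $P\one_{I_l}=\one_{I_l}$. Suppose that $i\in I_l$ is linked to $j\notin I_l$. The entries of $P\one_{I_l}$ lie in $[0,1]$. Those outside $I_l$ are at most $1-n^{-2}$, and the $i$-th is at most $1-X_{t,ij}/n$. So the $l$-th largest is at most $1-X_{t,ij}/n^2$, and
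\[
\E_t\Phi(P\one_{I_l})\le\Phi(\one_{I_l})-\beta^lp/n^2+2\beta^{l+1}\le\Phi(\one_{I_l})-\beta^k .
\]
It follows that $\E_t\Delta\Phi\le-\beta^k|w_i-w_j|$ for every link $\{i,j\}$. Since $|\Phi|\le n$, summing over time and coordinates gives $\E\sum_tu_t\le2n^2\beta^{-k}$, which proves the first claim.
\end{proof}

Birds that are together at a late time have close velocities. Deterministic estimates of this kind are due to Chazelle \cite{Ch1}; see also \cite[Lemma 3.1]{CK}.

\begin{lemma}\label{lem:flight}
There is a random variable $K\ge1$ with $\E\sqrt K\le n^C(1+\E N)$ such that, for all $t\ge1$ and all $i,j$ in the same flock at time $t$,
\[
\|v_i[t]-v_j[t]\|\le K/\sqrt t .
\]
Moreover $\sum_tu_t<\infty$ almost surely.
\end{lemma}

\begin{proof}
Between two steps at which links are lost, the network can only grow. So there are at most $k^2(N+1)$ maximal intervals on which it is constant, and each begins at a stopping time. On such an interval let $D$ be the sum of the $D_A$ over all flocks and coordinates. We have $u_t^2\le4D\le n^C$ and $\E_t\Delta D\le-cn^{-3}D$, by Lemma \ref{lem:basic}. By Jensen's inequality, the sum of $\sqrt{u_t}$ over the interval has conditional expectation at most $n^C$. Hence
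\[
\Xi=\sum_{t\ge0}\sqrt{u_t}\quad\text{satisfies}\quad\E\,\Xi\le n^C(1+\E N).
\]
A link of $G_t$ had length at most $1$ when it was created. Its length at times $t$ and $t+1$ is therefore at most $R=1+\sum_su_s\le1+\sqrt{2n}\,\Xi$.

Put $z_i[t]=x_i[t]-tv_i[t]=x_i[t+1]-(t+1)v_i[t]$. With $a_{ij}=a_{ij}[t+1]$,
\begin{align*}
z_i[t+1]&=z_i[t]-(t+1)\sum_ja_{ij}(v_j[t]-v_i[t])\\
&=z_i[t]+\sum_ja_{ij}(z_j[t]-z_i[t])-\sum_ja_{ij}(x_j[t+1]-x_i[t+1]).
\end{align*}
By the first line, $\max_i\|z_i\|$ increases in this step by at most $(t+1)u_t$. By the second, it increases by at most $R$. Taking the geometric mean and summing, we get $\max_i\|z_i[t]\|\le n+\sqrt{Rt}\,\Xi$. For $i,j$ in the same flock this gives
\[
t\,\|v_i[t]-v_j[t]\|\le kR+2n+2\sqrt{Rt}\,\Xi .
\]
We can take $K=n^C(1+\Xi)^2$.
\end{proof}

We now follow the flocks through all their mergers and splittings. Let $\rho_*$ be the infimum of $\rho_{t+1}(A,B)$ over all $t\ge0$ and all distinct flocks $A,B$ at time $t$, with $\inf\emptyset=\infty$.

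\begin{lemma}\label{lem:cost}
{\rm(a)} Under the hypotheses of Theorem \ref{th:main},
\[
\E\rho_*^{-\gamma}\le\Omega\,n^C(1+\E N),
\]
where $\Omega=1$ for flockwise inertias and $\Omega=2^{k^2}$ in general.

{\rm(b)} Assume {\rm(L)}. Fix a time $s$ and a number $g>0$ such that, for distinct flocks at time $s$, every non-zero $\rho_s(A,B)$ is at least $g$. Define $\rho_{**}$ like $\rho_*$, using only non-zero values and only those $t\ge s$ for which no link is lost between $s$ and $t$. Then $\E\rho_{**}^{-\gamma}\le6k^22^{k^2}g^{-\gamma}$.
\end{lemma}

\begin{proof}
(a) For flockwise inertias, an \emph{episode} is a pair $\{A,B\}$ together with a maximal interval $[\sigma,\tau)$ on which $A$ and $B$ are distinct flocks. Its weight is $\omega=1$. In the general case we also require that the links in $A\cup B$ do not change on the interval, and we put $\omega=2^{-e}$, where $e$ is their number. In both cases the inertias in $A\cup B$ are fixed during the episode.

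Fix a horizon $t_1$. Keep the episodes with $\sigma<t_1$, and replace $\tau$ by $\min(\tau,t_1)$. The \emph{initial} and \emph{final costs} of an episode are $\omega\rho_\sigma(A,B)^{-\gamma}$ and $\omega\rho_\tau(A,B)^{-\gamma}$. Let $\mathcal I$ and $\mathcal J$ be the sums of all initial and all final costs. Lemma \ref{lem:key}, applied to each starting time and each pair, gives
\begin{equation}\label{eq:JI}
\E\mathcal J\le\tfrac32\,\E\mathcal I .
\end{equation}
There are three kinds of episodes.

\emph{Episodes with $\sigma=0$.} By \eqref{eq:sep}, their initial costs add up to at most $k^2n^\gamma$.

\emph{Episodes with $\sigma=t+1$, where some bird $i\in A\cup B$ lost a link between $t$ and $t+1$.} The system is then not slow, so (D) holds. At time $t$ the bird $i$ had a link of relative speed at least $\eps$. Let $\Gamma_t$ be the set of birds with such a link; it is $\FF_t$-measurable. If, say, $i\in A$, then $\rho_\sigma(A,B)\ge\|v_i[t+1]-v_j[t+1]\|$ for $j\in B$. So the initial costs of these episodes add up to at most
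\[
\sum_{i\in\Gamma_t}\sum_{j\ne i}\|v_i[t+1]-v_j[t+1]\|^{-\gamma}.
\]
By \eqref{eq:small}, the conditional expectation of this sum is at most $n^C\one\{u_t\ge\eps\}$. The total over $t$ has expectation at most $n^C\E N$.

\emph{The remaining episodes.} No bird of $A\cup B$ lost a link, so $A$ and $B$ are unions of flocks of time $\sigma-1$. For each pair $A'\subset A$, $B'\subset B$ of such flocks, an episode of $\{A',B'\}$ ends at $\sigma$. We call it a \emph{parent}, and note that
\[
\rho_\sigma(A,B)\ge\rho_\sigma(A',B').
\]
In the flockwise case there are at least two parents. In the general case each parent has fewer links, hence at least twice the weight. In both cases the initial cost is at most half the sum of the final costs of the parents. An episode is a parent of at most one episode, so these initial costs add up to at most $\mathcal J/2$.

These estimates and Lemma \ref{lem:key} show, by induction on the starting time, that all costs are integrable. They also give
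\[
\E\mathcal I\le n^C(1+\E N)+\tfrac12\,\E\mathcal J .
\]
With \eqref{eq:JI}, we obtain $\E\mathcal J\le6n^C(1+\E N)$. For $t<t_1$ and distinct flocks $A,B$ at time $t$, monotonicity gives $\rho_{t+1}(A,B)^{-\gamma}\le\Omega\mathcal J$. Now let $t_1\to\infty$.

(b) Use the episodes and weights of the general case. Start at time $s$, and end all episodes, starting no new ones, as soon as a link is lost. The second kind then does not occur. Give cost zero to an episode with $\rho_\sigma=0$. An episode of the third kind with $\rho_\sigma(A,B)>0$ has a parent with $\rho_\sigma(A',B')>0$, since otherwise all velocities in $A\cup B$ would coincide. Hence $\mathcal I\le k^2g^{-\gamma}+\mathcal J/2$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $T'\ge T$ be the supremum of the times $t$ such that, between $t-1$ and $t$, a link is lost or a link appears between distinct flocks. Put $T'=0$ if there is none. We use Lemma \ref{lem:flight}. If a link is lost and $t\ge2$, then $\eps\le u_{t-1}\le K/\sqrt{t-1}$. If no link is lost and the flocks $A,B$ become linked, then $A\cup B$ lies in one flock at time $t$, and $\rho_*\le\rho_t(A,B)\le K/\sqrt t$. Therefore
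\[
T'\le1+K^2\big(n^2+\rho_*^{-2}\big).
\]
By Lemmas \ref{lem:flight} and \ref{lem:cost},
\begin{equation}\label{eq:moment}
\E(T')^{\gamma/4}\le C\,\E\big(K^\gamma+n^\gamma+\rho_*^{-\gamma}\big)\le\Omega\,n^C(1+\E N).
\end{equation}
By Lemma \ref{lem:N}, the right side is at most $n^{Ck^2}$, and at most $n^C$ in cases 1) and 2). Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
The bounds follow from \eqref{eq:general} and \eqref{eq:quasi}. Each velocity changes by at most $u_t$ per step, and relative speeds inside a flock are at most $ku_t$. The last claim follows because $\sum_tu_t<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
After $T'$ the only changes are new links inside flocks, and there are fewer than $k^2$ of them. We show that each follows the previous change quickly.

Consider a flock whose links and inertias are kept frozen from some initial state on. For two of its birds $i\ne j$, put $F_t=\|x_i[t]-x_j[t]\|^2-1$. We claim that, uniformly in the initial state,
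\begin{equation}\label{eq:late}
\Pb(F_t>0\ge F_{t+1})\le n^C\exp(-t/n^C).
\end{equation}
We may assume $t\ge k+2$. Let $y=x_i[0]-x_j[0]$. Let $V_t$ be the diameter of the velocities of the flock, and $W_t$ that of the numbers $y\cdot v_l[t]$. We may assume $V_0>0$. We have
\[
|F_{t+1}-F_t|\le2W_t+(2t+1)V_0V_t .
\]
By Lemma \ref{lem:basic}, $\E V_t\le n^Ce^{-t/n^C}V_0$, and likewise for $W_t$. So, outside an event of probability $n^Ce^{-t/n^C}$, the event in \eqref{eq:late} implies
\begin{equation}\label{eq:Fsmall}
|F_t|\le e^{-t/n^C}(W_0+V_0^2).
\end{equation}

Condition on the factors of all steps after the first $k+2$. Then $F_t$ is a polynomial in the remaining $J\le k^2(k+2)$ factors, of degree at most two in each. Let $\|F\|$ be its supremum norm on $[0,1]^J$. We show that
\begin{equation}\label{eq:sup}
W_0+V_0^2\le t\,n^{Ck}\|F\| .
\end{equation}
Let $\phi$ be a linear form, and let $\lambda$ be the diameter of its values on the initial velocities. Some link $\{a,b\}$ has $|\phi(v_b[0]-v_a[0])|\ge\lambda/k$. Take a shortest path $a=a_0,\dots,a_r$ from $a$ to the set $\{i,j\}$. Consider two schedules of $k$ steps. In both, $X_{s,a_sa_{s-1}}=1$ for $1\le s\le r$. The factor $X_{0,ab}$ is $0$ in one and $1$ in the other, and all other factors vanish. The resulting values of $v_i-v_j$ differ by $\pm(v_b[0]-v_a[0])/\prod_sm_{a_s}$. So one of the schedules changes $v_i-v_j$ by a vector $\xi$ with
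\[
|\phi(\xi)|\ge\lambda/(2kn^k),\qquad\|\xi\|\le2V_0 .
\]
Add two steps in which all factors vanish, $q\in\{0,1,2\}$ of them after this schedule and the others before it. The velocities at time $k+2$ do not depend on $q$. Hence $x_i[t]-x_j[t]=z+q\xi$, where $\|z-y\|\le tV_0$. The three numbers $\|z+q\xi\|^2-1$ are bounded in absolute value by $\|F\|$, so $\|\xi\|^2\le2\|F\|$ and $|z\cdot\xi|\le2\|F\|$. Taking a unit form $\phi$ with $\lambda=V_0$ gives $V_0^2\le n^{Ck}\|F\|$. Taking $\phi(v)=y\cdot v$ gives $W_0\le n^{Ck}(\|F\|+tV_0^2)$. This proves \eqref{eq:sup}.

A non-zero polynomial $f$ of degree at most two satisfies $|f|\le\eta\sup_{[0,1]}|f|$ on a subset of $[0,1]$ of measure at most $C\sqrt\eta$. Reveal the $J$ factors one at a time. Fixing the other unrevealed factors at a maximizer, we see that each revelation shrinks the supremum of $|F_t|$ by a factor $\eta$ with probability at most $C\sqrt\eta$. Thus
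\[
\Pb\big(|F_t|\le\eta^J\|F\|\big)\le CJ\sqrt\eta .
\]
With \eqref{eq:Fsmall}, \eqref{eq:sup} and $\eta^J=tn^{Ck}e^{-t/n^C}$, this proves \eqref{eq:late}.

Apply \eqref{eq:late} at the start of each of the at most $k^2(N+1)$ intervals on which the network is constant. The probability that some interval longer than $s$ ends with a new link inside a flock is at most $n^C(1+\E N)e^{-s/n^C}$. Outside this event, $T^*\le T'+k^2s$. To bound $\Pb(T^*>t)$, take $s=t/(2k^2)$, and use \eqref{eq:moment} and the inequality $e^{-x}\le x^{-\gamma/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fail}]
Hypothesis (L) holds. Let $\Lambda=n^C(1+\E N)$ be the bound in Lemma \ref{lem:flight}. With probability at least $1-\eta/2$ we have $K\le K_0=(2\Lambda/\eta)^2$. In that case no link is lost after the deterministic time $s=\lceil n^2K_0^2\rceil+1$.

The coordinates of the velocities at time $s$ are integer multiples of $g=(n!)^{-(s+1)}$. By Lemma \ref{lem:cost}(b), with probability at least $1-\eta/2$,
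\[
\rho_{**}\ge g\,\big(\eta\,n^{-Ck^2}\big)^{1/\gamma}.
\]
Suppose that both events hold, and that the flocks $A,B$ merge between $t\ge s$ and $t+1$. They are in relative motion, so $\rho_t(A,B)>0$. By laziness $\rho_{t+1}(A,B)>0$. Hence $\rho_{**}\le K_0/\sqrt{t+1}$. It follows that $T\le s+K_0^2\rho_{**}^{-2}$, and so $\log T\le(\Lambda/\eta)^C$. Lemma \ref{lem:N} gives both claims.
\end{proof}

\begin{remark}
In \cite{Ch1,CK} the position is updated with the new velocity. Replacing $x[t]$ by $x[t]-v[t]$ brings that convention to the form \eqref{eq:model}. A link then has length at most $1+2n$ when it is created, and the loss of a link implies $u_t\ge\eps/3$. The proofs of Theorem \ref{th:fail}, and of Theorem \ref{th:main} for slow systems, apply with these changes. For systems that are not slow, our proof of Theorem \ref{th:main} uses the order of \eqref{eq:model}, which is that of \cite{CS,DM}.
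\end{remark}

\begin{proof}[Proof of Theorem \ref{th:tower}]
We use Chazelle's mechanism. The freedom to choose the inertias shortens the argument. Put $q=4(4k)^3$, $\delta=q^{-3}$ and $\eps=1$. All speeds will be at most $\delta$, so the system is slow, and all inertias will lie in $[3k,4k]$. Let $X\equiv1$. A flock with fixed inertias conserves its mean velocity $b=\mu_A$. Lemma \ref{lem:basic}(a) holds with $4k$ in place of $n$. So, $s$ steps after the flock is formed,
\begin{equation}\label{eq:relax}
|v_i-b|\le q\delta e^{-s/q},\qquad\text{and}\qquad\sum_{s\ge0}q\delta e^{-s/q}\le1 .
\end{equation}

We build a \emph{block} of $2^l$ birds which, left alone, becomes one flock at a time $T_l$, with mean velocity $b_l>0$. In each block of level $l\ge2$ we mark two birds. The inertia of $i$ is $3k$ plus the number of blocks that are contained in its flock and in which $i$ is marked. This rule is flockwise and lazy.

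The first block has two birds, at $0$ and $1/2$, with velocities $0$ and $\delta$. Thus $T_1=0$ and $b_1=\delta/2$. Given the block of level $l$, let $R_l$ be the largest position that it reaches up to time $T_l$. Add its mirror image about the point $R_l+3$, with mirrored marks. The copies first interact at the time $T_{l+1}$ when a bird of the left one reaches $R_l+5/2$. By \eqref{eq:relax} this time is finite, and $T_{l+1}-T_l\ge1/b_l$.

The velocity updates are strictly diagonally dominant, hence invertible, and they preserve constant vectors. So at time $T_{l+1}$ the left copy has birds $i,j$ with $v_i>v_j$. Mark $i$ and the mirror image of $j$. With the old inertias the momenta of the two copies cancel. With the new ones the total momentum is $v_i-v_j$. By \eqref{eq:relax},
\[
0<b_{l+1}\le v_i-v_j\le q^{-1}\exp\big(-1/(qb_l)\big).
\]
Thus $y_l=1/(qb_l)$ satisfies $y_1\ge4$ and $y_{l+1}\ge e^{y_l}$, and $T=T_L\ge y_{L-1}\ge2\uparrow\uparrow L$.

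If the positions of block $l$ up to time $T_l$ lie in an interval of length $\lambda_l$, we can take $\lambda_{l+1}=2\lambda_l+8$. So all initial positions are $O(k)$. Each initial flock has velocity diameter $\delta$, so \eqref{eq:size} and \eqref{eq:sep} hold with $n=q^3$. The claim for non-constant $X$ follows from Corollary \ref{cor:1}, case 2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hl}]
A bird overtaken slowly by a leader stays very near the edge of its range, and copies its velocity with exponential precision. If the leader then brakes, a bounded number of failures releases the bird without disturbing it. We repeat this $L-1$ times. Constants may depend on $L,h,p$, and $o(1)$ refers to $M\to\infty$.

\emph{The hierarchy.} There are $L$ teams, listed in increasing order. Team $l$ consists, in order, of
\[
\sA_l,\ \sA_l^1,\dots,\sA_l^5,\ \sB_l,\ \sB_l^1,\dots,\sB_l^4 .
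\]
We call $\sA_l$ and $\sB_l$ \emph{heads}. The other birds form their \emph{chains}, and each of them has its predecessor in the list as its only leader. The leaders of $\sA_l$ are the $\sB_j^3$ with $j<l$. The leaders of $\sB_l$ are $\sA_l^5$, the bird $\sB_{l-1}^4$ if $l>1$, and the $\sB_j^3$ with $j\le l-2$.

\emph{Orientation $l$} of the line is the usual one for odd $l$, and the reverse for even $l$. In orientation $l$, the nominal offset of $\sA_l^r$ from its head is $0.9r$, and that of $\sB_l^r$ is $-0.9r$.

Say that the state is \emph{$l$-ready with speed $u$}, where $0<u=o(1)$, if in orientation $l$ and in some uniformly moving frame the following hold.
\begin{itemize}
\item[(i)] $\sB_l$ has position $0.9+o(1)$ and velocity $u$. The other heads of teams $\ge l$ have positions $o(1)$ and speeds at most $u^{3/2}$.
\item[(ii)] The chains of these teams are within $o(1)$ of their nominal offsets, with speeds at most $u^{0.9}$.
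\item[(iii)] For $j<l$, in orientation $j$, all velocities in team $j$ are smaller than all velocities in later teams, and $\sB_j^3,\sB_j^4$ are more than $1$ behind the heads that they lead.
\end{itemize}
By convexity, (iii) persists for ever, so the teams $j<l$ can be ignored. We start from the exact positions in (i) and (ii) for $l=1$. We give $\sB_1$ the velocity $1/M$, and every other bird $i$ the velocity $i/M^2$. This state is $1$-ready with speed $1/M$.

\emph{Relaxation.} Start the clock at an $l$-ready state. By Hoeffding's inequality, with probability $1-o(1)$,
\[
\Big|\sum_{s\le r<t}X_{r,ij}-p(t-s)\Big|\le u^{-0.6}\qquad\text{for all $i,j$ and }0\le s\le t\le3/u .
\]
We use this only up to the time $t_*$ defined below. Put $\lambda=(1-h)^p$, and write $\approx$ and $\lesssim$ for relations valid up to a factor $\exp(O(u^{-0.6}))$. If from time $s$ on the bird $i$ has exactly one leader $j$ in range, then for any constant $b$,
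\begin{equation}\label{eq:duhamel}
v_i[t]-b=\Pi_{s,t}\,(v_i[s]-b)+\sum_{s\le r<t}hX_{r,ij}\,\Pi_{r+1,t}\,(v_j[r]-b),
\end{equation}
where $\Pi_{s,t}=\prod_{s\le r<t}(1-hX_{r,ij})\approx\lambda^{t-s}$. So if a head satisfies $|v[t]-b|\lesssim\lambda^{t-s}$ for $t\ge s$, its chain does too. This bound is negligible after $u^{-0.7}$ steps, and all speeds in teams $\ge l$ stay below $u^{0.9}$. Hence each such relaxation changes the offsets by $o(1)$, and by induction on time the chains remain linked.

\emph{Capture.} The head $\sB_l$ keeps the velocity $u$ until it comes within range of $\sA_l^5$, at a stopping time $t_*=(2.6+o(1))/u$. Until then its chain satisfies $|v[t]-u|\lesssim\lambda^t$. If $l=L$, two flocks merge at $t_*$, and we stop.

Let $l<L$. The bird $\sB_l^4$ comes within range of $\sB_{l+1}$ at time $(1.7+o(1))/u$. The bird $\sB_l^3$ comes within range of each other head of the later teams at time $(0.8+o(1))/u$. Consider one of these heads $i$, reached by its leader $j$ at time $s$. Take $b=u$ in \eqref{eq:duhamel}. The sum is $\lesssim\lambda^t$, which is negligible compared with the first term. Hence, for $s\le t\le t_*$,
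\begin{equation}\label{eq:capture}
u-v_i[t]=(1+o(1))\,u\,\Pi_{s,t},\qquad v_j[t]-v_i[t]=(1+o(1))\,u\,\Pi_{s,t}>0 .
\end{equation}
So $j$ stays in range of $i$, at a depth $1-(x_i-x_j)\le2u(1+\sum_{t\ge s}\Pi_{s,t})$. The last sum has mean $1/(hp)$. By Markov's inequality there is a constant $C_1$ such that, with probability at least $\frac12-o(1)$, all of the above holds up to $t_*$ and all depths are at most $C_1u$.

No other contact occurs. Indeed, the heads of the later teams stay within $0.9+o(1)$ of one another, while their leaders in those teams have nominal offsets of size at least $2.7$.

\emph{Release.} From $t_*$ we prescribe all the factors for a bounded number of steps, which has probability bounded below. In the first step only $\sB_l$ sees a leader, namely $\sA_l^5$. In the next four steps only $\sB_l^1,\dots,\sB_l^4$, in turn, see theirs. Then all links fail for $\lceil4C_1/h^5\rceil$ steps.

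The velocity of $\sB_l^r$ becomes $u(1-h^{r+1}+o(1))$, so all velocities in team $l$ are below $u(1-h^5/2)$. Those of the later teams are unchanged, and equal to $u(1+o(1))$. By the end of the failures, $\sB_l^3$ and $\sB_l^4$ have fallen out of range of the heads that they lead. Thus (iii) holds for $j=l$.

Now pass to the frame of velocity $u$ and to orientation $l+1$. The head $\sB_{l+1}$ is $0.9+o(1)$ ahead of the other heads of teams $>l$. By \eqref{eq:capture} its velocity is
\[
u'=\lambda^{(0.9+o(1))/u}.
\]
The other heads have speeds $\lambda^{(1.8+o(1))/u}\le(u')^{3/2}$, and the chains have speeds at most $(u')^{1-o(1)}$. So the state is $(l+1)$-ready with speed $u'$, and $1/u'\ge e^{c/u}$.

Each of the $L$ stages succeeds with conditional probability bounded below, independently of $M$. When all succeed, the merger in the last stage takes place after time $\exp^{(L-1)}(cM)$.
\end{proof}

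\section{Conclusions}

Random interactions were introduced in \cite{DM} as a weakness that flocking can tolerate. At finite range they can also be a great help. The deterministic model with hysteresis may need a tower of twos to settle \cite{Ch1}, because the velocities of merging flocks can cancel almost exactly. We have shown that independent fluctuations of the strengths, however small, prevent such cancellations. For polynomially bounded and separated data the time becomes singly exponential, and quasi-polynomial when the inertias are constant. With lazy averaging, link failures do the same for slow systems, and give a doubly exponential bound at all speeds for rational data. Under hierarchical leadership without hysteresis, failures can instead build a tower of linear height, by releasing a bird from its leader at the right moment.

Three questions remain open. We do not know whether the quasi-polynomial bound can be made polynomial, or whether it holds for Vicsek's degree-dependent inertias. We also do not know whether hysteresis can be removed from Theorem \ref{th:main} when the strengths have a density.

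\end{document}
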